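# Sparse Is Enough: Identifiability with $k+1$ Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

How many neurons does a classifier need before its representation determines the sparse latent variables behind its inputs? Zhou and Klindt recently proved that $k$-sparse latents can be decoded from a cross-entropy optimum whose width $m$ is at least the rank $n'$ of the true logits. We remove this capacity requirement for generic true classifiers. If the active latents have continuous amplitudes, every optimum with $m\ge k+1$ determines them almost surely, however large $n'$ is. If all sparsity patterns occur, the true classifier need not be known: a nonlinear dictionary fitted to the trained network recovers the latents up to permutation and scaling. With $m\ge 2k$ and no assumption on amplitudes, all but finitely many latent vectors are recovered. Both thresholds are exact, and genericity cannot be dropped. Below capacity the optimal encoder is nonlinear and its readout is chosen by training, so random-projection arguments do not apply. We show instead, using the Ax–Schanuel theorem, that *every* readout of sufficient rank works.

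## 1 Introduction

Neural networks appear to hold many more concepts than they have neurons [1], and sparse dictionaries can often pull these concepts apart [2]. Zhou and Klindt [3] gave an account of why training should produce such codes. In their model, labels depend on $k$-sparse latents through logits of rank $n'$. A network with $m\ge n'$ neurons fits the label distribution exactly. The part of its representation seen by the readout is then a linear compressed sensing measurement of the latents [3, Thm. 4.4].

That explanation needs a network wide enough to solve its task perfectly. Yet $n'$ may be almost as large as the number of labels or of concepts, and softmax models are commonly narrower than the rank of their targets [4]. For $m<n'$, Zhou and Klindt show, for latents with a density, that the optimum is generically nonlinear [3, Thm. 4.2]. They classify this regime as non-identifiable.

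We show that sparse latents remain identifiable far into this regime. A narrow optimum cannot match the true posterior, but it does match $m$ linear statistics of that posterior. The exponentials inside the softmax make *any* $k+1$ independent statistics sufficient.

**Contributions.** **1.** For generic true classifiers, we replace $m\ge n'$ in the recovery theorem of [3] by $m\ge k+1$ for almost sure recovery, and by $m\ge2k$ for recovery with finitely many exceptions (Theorem 1). **2.** At $m\ge k+1$ we identify the individual latents, and the true classifier, from the trained network alone (Theorem 2). **3.** We prove that both thresholds are optimal, and that neither the finite exceptional set nor genericity can be removed (Theorem 3).

## 2 Related Work

**Identifiability of softmax models.** Linear identifiability results for classifiers [5–7] compare models with the same conditional distribution, and quantitative versions require close logits [8]. The recovery theorem of [3] is the closest result to ours and also rests on an exact fit. In our setting the optimal model may be far from the truth.

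**Compressed sensing and dictionary learning.** Well-chosen linear measurements determine all $k$-sparse vectors when there are $2k$ of them [9], and almost all when there are $k+1$ [10, 11]. Linear decoders need more [12]. Linear dictionaries are identifiable under spark-type conditions [13, 14], and Lemma A.3 is a variant of those results. All these guarantees assume a favorable measurement matrix, which a trained readout need not provide.

**Origin of the tools and what is added.** Our description of the narrow optimum is the usual moment matching of exponential family PCA [15]. The main tool is Ax's theorem [16], whose consequences for generic exponents are studied in [17]. Combining it with logical compactness follows Zilber [18] and Kirby [19]. Factoring exponential sums goes back to Ritt [20]. Theorem 3(b) is the van Kampen–Flores argument [21]. Our contribution is the pair of bounds valid for all readouts (Propositions A.8 and A.9) and the identifiability theory that follows from them.

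## 3 Data Generating Process

We use the discriminative setting of [3]. There are $K$ labels, and $\sigma$ denotes the softmax. A latent $Z\in\mathbb R^n$ produces an input $g(Z)$ and a label with
$$p(\cdot\mid z)=\sigma(Wz),\qquad W=U^*A^*,\qquad A^*\in\mathbb R^{n'\times n},\quad \operatorname{rank}W=n'.$$
We call $W$ the *teacher*. The map $g$ is a homeomorphism onto its image. Learning a continuous encoder $f$ therefore amounts to choosing a continuous $h=f\circ g:\mathbb R^n\to\mathbb R^m$. With a readout $U\in\mathbb R^{K\times m}$, training minimizes
$$\mathcal L(h,U)=\mathbb E\,\mathrm{CE}\big(\sigma(WZ),\,\sigma(Uh(Z))\big).$$
The softmax ignores common shifts, so we take all matrices with $K$ rows to be *centered*, meaning that their columns sum to zero.

Let $\Sigma_k$ be the set of vectors in $\mathbb R^n$ with at most $k$ nonzero entries. Let $\mathbb R^I$ be the subspace of vectors vanishing outside $I$. Throughout, $2\le 2k<n$, the support of $Z$ lies in $\Sigma_k$ and spans $\mathbb R^n$, and $\operatorname{spark}(A^*)>2k$. In particular $K-1\ge n'\ge2k$.

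**Additional assumptions for recovery below capacity.** Each theorem states which of these it uses.

- **(A1) Generic teacher.** $W$ is generic in the sense of Definition A.7. For every $A^*$ as above, this holds for all $U^*$ outside the zero set of a nonzero polynomial. It thus holds on an open dense set of full measure.
- **(A2) Continuous amplitudes.** $Z\neq0$ almost surely. Given that its set of nonzero coordinates is $I$, $Z$ has a density on $\mathbb R^I$.
- **(A3) All patterns occur.** Every $I$ of size $k$ is the set of nonzero coordinates with positive probability.

The coordinates of $Z$ may be dependent, and may be signed or non-negative.

## 4 Theory

A global minimizer $(U,h)$ exists at every width. By Lemma A.1, it satisfies
$$\tau(z):=U^\top\sigma(Uh(z))=U^\top\sigma(Wz)\tag{1}$$
on the support of $Z$. The vector $\tau(z)$ can be computed from the trained network, and (1) makes it a nonlinear measurement of $z$. We first invert this measurement with $W$ known, then with $W$ unknown, and finally show that fewer neurons cannot suffice.

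### 4.1 Sparse Recovery below Capacity

**Theorem 1 (Sparse recovery).** *Assume (A1), let $(U,h)$ be any global minimizer, and consider the equation*
$$U^\top\sigma(Ws)=\tau(z),\qquad s\in\Sigma_k.\tag{2}$$

*(a) If $m\ge 2k$, then $s=z$ is the only solution for all but finitely many $z$ in the support of $Z$. The number of exceptions is bounded in terms of $K,n,k$.*

*(b) If $m\ge k+1$ and (A2) holds, then almost surely $s=Z$ is the only solution at $z=Z$.*

Proof in Supplement A.4.

**Corollary (Approximate minimizers).** *In case (b), for every $\varepsilon>0$ there is $\eta>0$ with the following property. Every $(U,h)$ with loss within $\eta$ of the minimum admits a continuous decoder $\psi$ such that $\Pr(\|\psi(h(Z))-Z\|>\varepsilon)<\varepsilon$.*

> **TL;DR:** The width needed for recovery depends only on how many latents are active at once.

### 4.2 Recovery without Knowing the Teacher

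An analyst usually has only the network. Equation (1) suggests fitting a sparse dictionary through the softmax.

**Theorem 2 (Permutation identifiability).** *Assume (A1)–(A3) and $m\ge k+1$, and let $(U,h)$ be any global minimizer. There are a dictionary $D\in\mathbb R^{K\times n}$ and a code $s=s(h(Z))\in\Sigma_k$ such that*
$$U^\top\sigma(Ds)=\tau(Z)\quad\text{almost surely}.\tag{3}$$
*For every such pair there is a scaled permutation matrix $M$ with*
$$s=MZ\quad\text{almost surely}.$$
*Each column of $DM$ equals the corresponding column of $W$, up to permuting labels whose rows in $U$ coincide. In particular, $DM=W$ if the rows of $U$ are distinct.*

Proof in Supplement A.5.

No genericity is required of $U$ or $D$. When $m<n'$, the encoder in this theorem is necessarily nonlinear. Indeed, if $h(Z)=AZ$, then $(D,s)=(UA,Z)$ solves (3). This places every column of $W$ in the column space of $U$, forcing $m\ge n'$.

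> **TL;DR:** A network with $k+1$ neurons may be far too narrow to imitate its teacher. It still determines the teacher and every individual latent.

### 4.3 Non-identifiability below the Thresholds

**Theorem 3 (Sharpness).** *In (a) and (b), assume (A1)–(A3), with densities that are positive on the positive orthant of each $\mathbb R^I$, $|I|=k$.*

*(a) If $m\le k$, no optimal encoder is injective on a set of probability one.*

*(b) If $m<2k$, every continuous encoder satisfies $h(z)=h(z')$ for infinitely many pairs $z\ne z'$ in the support.*

*(c) Let $k\ge2$ and $m<n'$. For any teacher and any distinct $z,z'\in\Sigma_k$, there is a latent distribution with atoms at $z$ and $z'$ for which every optimal encoder has $h(z)=h(z')$.*

*(d) Let $K=n$ and $W=\mathrm{Id}-\frac1n\mathbf 1\mathbf 1^\top$, which has spark $n$. For every $m<n'$ there is a distribution satisfying (A2) and (A3) for which no optimal encoder is injective on a set of probability one.*

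Proof in Supplement A.6.

> **TL;DR:** The widths $k+1$ and $2k$ are exact. Below full capacity, isolated failures and exceptional teachers do occur.

### 4.4 Summary

| Width | What an optimum determines | Result |
|---|---|---|
| $m\le k$ | Almost sure recovery is impossible | Theorem 3(a) |
| $k+1\le m<2k$ | Almost every latent, even with $W$ unknown | Theorems 1(b), 2, 3(b) |
| $2k\le m<n'$ | In addition, all but finitely many latents | Theorems 1(a), 3(c) |
| $m\ge n'$ | Every latent | [3, Thm. 4.4] |

## 5 Limitations

These are population results about uniqueness, and we report no experiments. We give no efficient algorithm for (2) or (3), and no rate in the corollary. Decoding may be badly conditioned near $m=k+1$. Theorem 2 takes $n$ and $k$ as known. The polynomial behind (A1) is not explicit, although Definition A.7 gives an explicit sufficient condition.

## 6 Discussion

Linearity and identifiability have different thresholds. For a generic teacher, the first is set by the rank of the task and the second by the sparsity of the data. Between them lies a range of widths in which the latents are present in the representation but nonlinearly encoded.

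Our proofs use optimality only through (1) and the rank of $U$. Theorems 1 and 2 therefore also hold for an encoder optimized against any frozen readout, with $\operatorname{rank}U$ in place of $m$. Whether fitting (3) improves on linear sparse autoencoders in practice remains open.

## References

[1] N. Elhage et al. Toy models of superposition. arXiv:2209.10652, 2022.

[2] T. Bricken et al. Towards monosemanticity: Decomposing language models with dictionary learning. *Transformer Circuits Thread*, 2023.

[3] J. Zhou and D. Klindt. Complete or sparse: A tale of two identifiabilities. arXiv:2610.20851, 2026.

[4] Z. Yang, Z. Dai, R. Salakhutdinov and W. Cohen. Breaking the softmax bottleneck: A high-rank RNN language model. *ICLR*, 2018.

[5] A. Hyvärinen and H. Morioka. Unsupervised feature extraction by time-contrastive learning and nonlinear ICA. *NeurIPS*, 2016.

[6] G. Roeder, L. Metz and D. Kingma. On linear identifiability of learned representations. *ICML*, 2021.

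[7] P. Reizinger et al. Cross-entropy is all you need to invert the data generating process. *ICLR*, 2025.

[8] B. Nielsen, E. Marconato, L. Gresele, A. Dittadi and S. Buchholz. Logit distance bounds representational similarity. arXiv:2602.15438, 2026.

[9] D. Donoho and M. Elad. Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization. *PNAS* 100, 2003.

[10] Y. Wu and S. Verdú. Rényi information dimension: Fundamental limits of almost lossless analog compression. *IEEE Trans. Inf. Theory* 56, 2010.

[11] G. Alberti, H. Bölcskei, C. De Lellis, G. Koliander and E. Riegler. Lossless analog compression. arXiv:1803.06887, 2018.

[12] N. Garg, J. Kleinberg and K. Peng. How many features can a language model store under the linear representation hypothesis? arXiv:2602.11246, 2026.

[13] P. Georgiev, F. Theis and A. Cichocki. Sparse component analysis and blind source separation of underdetermined mixtures. *IEEE Trans. Neural Netw.* 16, 2005.

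[14] C. Hillar and F. Sommer. When can dictionary learning uniquely recover sparse data from subsamples? *IEEE Trans. Inf. Theory* 61, 2015.

[15] M. Collins, S. Dasgupta and R. Schapire. A generalization of principal components analysis to the exponential family. *NeurIPS*, 2001.

[16] J. Ax. On Schanuel's conjectures. *Ann. of Math.* 93, 1971.

[17] M. Bays, J. Kirby and A. Wilkie. A Schanuel property for exponentially transcendental powers. *Bull. London Math. Soc.* 42, 2010.

[18] B. Zilber. Exponential sums equations and the Schanuel conjecture. *J. London Math. Soc.* 65, 2002.

[19] J. Kirby. The theory of the exponential differential equations of semiabelian varieties. *Selecta Math.* 15, 2009.

[20] J. Ritt. A factorization theory for functions $\sum a_ie^{\alpha_ix}$. *Trans. AMS* 29, 1927.

[21] J. Matoušek. *Using the Borsuk–Ulam Theorem*. Springer, 2003.

[22] A. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. AMS* 9, 1996.

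[23] L. van den Dries and C. Miller. On the real exponential field with restricted analytic functions. *Israel J. Math.* 85, 1994.

[24] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

# Supplement

## A Proofs

### A.1 Conventions and Cited Results

Put $d=K-1\ge2k$. For a centered matrix $W$, let $\bar W$ have rows $w_y-w_K$, $y\le d$. The map $W\mapsto\bar W$ is a linear bijection with rational coefficients. A subscript $I$ on a matrix selects columns. For a given readout, write $T(\theta)=U^\top\sigma(\theta)$.

**Differential fields.** Let $F$ be a field of characteristic zero with finitely many commuting derivations $\partial_i$. Let $C$ be their common kernel, the *constants*. For a tuple $a$ in $F$, write

- $\operatorname{td}(a)$ for the transcendence degree of $C(a)$ over $C$;
- $\operatorname{ld}_{\mathbb Q}(a)$ and $\operatorname{ld}_C(a)$ for the dimensions of its $\mathbb Q$-span and $C$-span in $F/C$;
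- $\operatorname{rk}(a)$ for the rank of the matrix $(\partial_ia_j)$.

Call $x$ an *exponential* of $\theta$ if $x_j\ne0$ and $\partial_ix_j=x_j\,\partial_i\theta_j$ for all $i,j$. **Ax's theorem** [16, Thm. 3], applied to a maximal subtuple of $\theta$ that is $\mathbb Q$-independent modulo $C$, states that then
$$\operatorname{td}(\theta,x)\ge\operatorname{ld}_{\mathbb Q}(\theta)+\operatorname{rk}(\theta).$$
For an integer vector $a$, the product $\prod_j x_j^{a_j}$ is constant exactly when $a\cdot\theta$ is. Also $\operatorname{td}(\theta)\le\operatorname{ld}_C(\theta)$. Hence
$$\operatorname{ld}_{\mathbb Q}(\theta)-\operatorname{ld}_C(\theta)+\operatorname{rk}(\theta)\ \le\ \operatorname{td}(x)\ \le\ \operatorname{ld}_{\mathbb Q}(\theta).\tag{4}$$

**O-minimality** [22–24]. *Definable* means first-order definable with parameters in $(\mathbb R,+,\cdot,<,\exp)$. We use three facts.

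1. A definable set is a finite union of *cells*. These are analytic submanifolds, each analytically diffeomorphic to a point or an open cube.
2. If a definable set projects onto a set of positive Lebesgue measure, the projection has an analytic section over some open cube.
3. The finite members of a definable family have bounded size.

### A.2 General Lemmas

**Lemma A.1 (Moment matching).** *A global minimizer exists. Every global minimizer satisfies (1) and $\operatorname{rank}U\ge\min(m,n')$. If $m\le n'$, then for $z,z'$ in the support, $h(z)=h(z')$ if and only if $T(Wz)=T(Wz')$.*

*Proof.* Let $S\subseteq\mathbf 1^\perp$ be a subspace and $p$ a positive probability vector. On $S$, the function $\mathrm{CE}(p,\sigma(\theta))=\log\sum_ye^{\theta_y}-p\cdot\theta$ is coercive and has positive definite Hessian. Its unique minimizer $\theta_S(p)$ is characterized by
$$\sigma(\theta_S(p))-p\perp S.\tag{5}$$
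By the implicit function theorem, $\theta_S(p)$ is smooth in $(S,p)$. The minimum value lies in $[0,\log K]$. Let $\mathcal L(S)$ be its expectation at $p=\sigma(WZ)$.

For a readout with column space $S$, the least loss is $\mathcal L(S)$. It is attained exactly when $Uh(z)=\theta_S(\sigma(Wz))$ on the support, so (5) gives (1). By dominated convergence, $\mathcal L(S)$ is continuous on each Grassmannian. A global minimizer therefore exists.

Suppose an optimal $S$ has dimension less than $m$. If the difference in (5) were nonzero with positive probability, some $v\in\mathbf 1^\perp$ would fail to be orthogonal to it with positive probability. Then $\mathcal L(S+\mathbb Rv)<\mathcal L(S)$, a contradiction. Hence $Wz\in S$ on the support, and $\dim S\ge n'$.

Finally, $T$ is injective on $S$ by the uniqueness in (5), and $U$ is injective when $m\le n'$. ∎

**Lemma A.2 (Irreducibility).** *Over a field of characteristic zero, a Laurent polynomial with $d+1\ge3$ terms and affinely independent exponents is irreducible.*

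*Proof.* After dividing by a monomial, the exponents are $0,\alpha_1,\dots,\alpha_d\in\mathbb Z^e$. Extend the $\alpha_i$ to a basis of $\mathbb Q^e$. Choose $N$ so that the lattice generated by the $\alpha_i/N$ contains $\mathbb Z^e$. In the Laurent ring of this finer lattice, the polynomial is $c_0+\sum_{y\le d}c_yt_y^N$.

Its homogenization defines a smooth hypersurface in projective space of dimension $d\ge2$. Two nonconstant factors would have a common zero over the algebraic closure, and that zero would be singular. So the polynomial is irreducible in $t_1,\dots,t_d$, and hence in the finer Laurent ring. Any factorization in the original ring thus has a factor with a single term, which is a unit. ∎

**Lemma A.3 (Linear dictionaries).** *Let $B$ and $B'$ have $n>k$ columns, with any $k+1$ columns of $B$ independent. Suppose every $\operatorname{span}B_I$, $|I|=k$, lies in the span of $k$ columns of $B'$. Then $B'M=B$ for a scaled permutation matrix $M$.*

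*Proof.* The $\binom nk$ spaces $\operatorname{span}B_I$ are distinct and have dimension $k$. They therefore correspond bijectively to the spans of $k$ columns of $B'$. It follows that the columns of $B'$ are nonzero and pairwise non-parallel. Moreover, each column $v$ of $B'$ lies in at least a fraction $k/n$ of these spaces.

Reveal the columns of $B$ in uniformly random order. Let $j\le k$, and suppose $v$ is outside the span of the first $j-1$. At most one choice of the next column brings $v$ into the span, since two choices would give a dependence among $j+1$ columns. So $v$ lies outside the span of the first $k$ with probability at least
$$\prod_{j=1}^k\Big(1-\frac1{n-j+1}\Big)=1-\frac kn.$$
If $v$ were parallel to no column of $B$, the first factor could be replaced by $1$, a contradiction. ∎

### A.3 Bounds That Hold for Every Readout

We first work in a differential field. For $x\in F^d$, put $x_K=1$. Call $x$ a *lift* of $\theta\in F^d$ if it is an exponential of $\theta$ and $\sum_{y\le K}x_y\ne0$. Then put $p(x)=x/\sum_yx_y\in F^K$.

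Fix $U\in C^{K\times r}$ such that $\hat U=[\mathbf 1,U]$ has rank $r+1$. We study lifts satisfying
$$U^\top p(x)=U^\top p(x').\tag{6}$$
Here $p(x)$ satisfies $r+1$ independent affine equations over $C(x')$, so
$$\operatorname{td}(x,x')\le\operatorname{td}(x')+d-r.\tag{7}$$

Call a matrix over $C$ *free* if its entries are algebraically independent over $\mathbb Q$. For $z\in F^j$, let $L(z)\subseteq C^j$ be the annihilator of $\{b\in C^j:b\cdot z\in C\}$. Its dimension is $\operatorname{ld}_C(z)$.

**Lemma A.4 (Counting relations).** *Let $V\in C^{d\times j}$ be free. Let $\Lambda\subseteq C^d$ and $L\subseteq C^j$ be subspaces of dimensions $t$ and $\ell\ge1$, with $\Lambda\perp VL$. If $\Lambda$ has a basis over a field of transcendence degree $e$ over $\mathbb Q$, then $t+\ell\le j+e$.*

*Proof.* Choose $\zeta\in L$ with $\ell-1$ coordinates equal to $0$ and another equal to $1$. Together with the basis of $\Lambda$, it generates a field of transcendence degree at most $e+j-\ell$. Over that field, the entries of $V$ satisfy $t$ independent linear equations $a^\top V\zeta=0$. Thus $dj\le(e+j-\ell)+(dj-t)$. ∎

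Let $j\le d$ and let $z\in F^j$ be nonconstant. Take for $\Lambda$ the span of the rational relations among the entries of $Vz$ modulo $C$. The lemma gives $\operatorname{ld}_{\mathbb Q}(Vz)\ge d-j+\operatorname{ld}_C(z)$. Since $V$ is injective, (4) shows that every exponential $x$ of $Vz$ satisfies
$$\operatorname{td}(x)\ge d-j+\operatorname{rk}(z).\tag{8}$$

**Lemma A.5 (Collisions).** *Let $V\in C^{d\times2k}$ be free. Let $z,z'\in F^{2k}$ vanish outside $I$ and $J$ respectively, with $\delta=\operatorname{rk}(z,z')\ge1$. Let $x,x'$ be lifts of $Vz,Vz'$ satisfying (6). Suppose no value is taken by more than $|I\cup J|$ of the $K$ ratios $x'_y/x_y$. Then $\delta\le|I|+|J|-r$.*

*Proof.* Put $N=|I|+|J|$. Let $L=L(z_I,z'_J)\subseteq C^N$, of dimension $\ell\ge1$. Let
$$R=\{(a,b)\in\mathbb Q^d\times\mathbb Q^d:\ a^\top Vz+b^\top Vz'\in C\},\qquad\rho=\dim R.$$

**1. Few rational relations.** By (4) and (7), $2d-\rho-\ell+\delta\le2d-r$. This proves the lemma if $\rho+\ell\le N$. Assume from now on that $\rho+\ell>N$.

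**2. Many relations force proportionality.** Let $\Gamma$ be the $\rho\times N$ matrix with rows $(a^\top V_I,\,b^\top V_J)$, where $(a,b)$ runs through a basis of $R$. Since $L\subseteq\ker\Gamma$, its rank is less than $\rho$. So $\gamma^\top\Gamma=0$ for some nonzero $\gamma$ over the rational function field $\mathbb Q(V)$. Let $(\alpha,\beta)\ne0$ be the combination of the basis of $R$ with coefficients $\gamma$.

Take $(\zeta,\zeta')\in\ker\Gamma$ over $\mathbb Q(V)$, and apply $\partial/\partial V_{yi}$ to $\gamma^\top\Gamma(\zeta,\zeta')=0$. Only the term that differentiates $\Gamma$ survives. Extending $\zeta,\zeta'$ by zeros, we obtain
$$\alpha_y\zeta_i+\beta_y\zeta'_i=0\qquad\text{for all }y,i.$$
Such vectors span $\ker\Gamma$ over $C$, so these identities hold on $L$. Thus $\alpha_yz+\beta_yz'$ is constant for every $y$. Choose $y$ with $(\alpha_y,\beta_y)\ne0$. After exchanging $z$ and $z'$ if necessary,
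$$z'-\lambda z\ \text{ is constant for some }\lambda\in C.$$
In particular $\operatorname{rk}(z)=\delta$ and $\operatorname{ld}_C(z)=\ell$. Let $H$ index the nonconstant coordinates of $z$, and put $j=|H|$. Then $H\subseteq I$, and $H\subseteq I\cap J$ if $\lambda\ne0$.

**3. The factor $\lambda$ is rational.** Suppose it is not. Then $2j\le N$, and $(a,b)\mapsto a+\lambda b$ is injective on $R$. Let $\Lambda$ be the $C$-span of its image, of dimension $t$. We have $\Lambda\perp V_HL(z_H)$. Choose $t$ coordinates onto which $\Lambda$ projects isomorphically. This embeds $R$ in $(\mathbb Q+\lambda\mathbb Q)^t$, so $\rho\le2t$.

If $\rho\le2t-1$, Lemma A.4 with $e\le1$ gives
$$\rho+\ell\le2(j+1-\ell)-1+\ell\le N.$$

If $\rho=2t$, then $\Lambda$ has a basis with algebraic entries. This is clear when $\lambda$ is algebraic. When $\lambda$ is transcendental, consider $v\in\Lambda$ projecting to a standard basis vector. The embedding of $R$ is onto, so both $v$ and $\lambda v$ lie in $(\mathbb Q+\lambda\mathbb Q)^d$. This forces $v\in\mathbb Q^d$. Lemma A.4 with $e=0$ now gives
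$$\rho+\ell\le2(j-\ell)+\ell\le N.$$
Both cases contradict the assumption in Step 1.

**4. The rational case.** Write $\lambda=n_1/n_2$ with integers $n_1$ and $n_2>0$. Then $(x'_y)^{n_2}/x_y^{n_1}\in C$, so $E=C(x,x')$ is algebraic over $C(x)$. The $C$-linear derivations $\Delta:E\to E$ form an $E$-vector space of dimension $\operatorname{td}(x)$. Each satisfies $\Delta x'_y/x'_y=\lambda\,\Delta x_y/x_y$.

Put $p=p(x)$, $p'=p(x')$ and $\eta_y=\Delta p_y/p_y$. The vector $\eta$ determines $\Delta$ and satisfies $p\cdot\eta=0$. Also $\Delta p'_y/p'_y=\lambda\eta_y+\kappa$, where $\kappa$ is linear in $\Delta$ and independent of $y$. Applying $\Delta$ to $\hat U^\top(p-p')=0$ gives
$$\hat U^\top\operatorname{diag}(p-\lambda p')\,\eta=\kappa\,\hat U^\top p'.\tag{9}$$
At most $\omega$ entries of $p-\lambda p'$ vanish, where $\omega=0$ if $\lambda=0$ and $\omega=|I\cup J|$ otherwise. The matrix on the left therefore has rank at least $r+1-\omega$. So the solutions $(\eta,\kappa)\in E^{K+1}$ of (9) form a space of dimension at most $K-r+\omega$.

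One solution is $(\mathbf 1,1-\lambda)$, and it violates $p\cdot\eta=0$. Hence $\operatorname{td}(x)\le d-r+\omega$. On the other hand, $x$ is an exponential of $V_Hz_H$, so (8) gives $\operatorname{td}(x)\ge d-j+\delta$. Therefore
$$\delta\le j+\omega-r\le N-r.\qquad∎$$

**Lemma A.6 (Rigidity).** *Let $V\in C^{d\times k}$ be free and let $V'\in C^{d\times k}$ be arbitrary. Let $z,s\in F^k$ with $\operatorname{rk}(z)=k$. Let $x,x'$ be lifts of $\theta=Vz$ and $\theta'=V's$ satisfying (6), with $r\ge k+1$. Then $p(x')$ is a permutation of $p(x)$.*

*Proof.*

**1. Counting transcendence degrees.** Since $L(z)=C^k$, Lemma A.4 gives $\operatorname{ld}_{\mathbb Q}(\theta)=d$. Put $d'=\operatorname{ld}_{\mathbb Q}(\theta')$, and let the two $\mathbb Q$-spans in $F/C$ meet in dimension $t$. Then $e:=\operatorname{ld}_{\mathbb Q}(\theta,\theta')=d+d'-t$.

A rational matrix of rank $t$, multiplied by the free matrix $V$, has rank $\min(t,k)$. So the $C$-spans of $\theta$ and $\theta'$ meet in at least that dimension, and $\operatorname{ld}_C(\theta,\theta')\le2k-\min(t,k)$. By (4) and (7),
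$$d+d'-t-k+\min(t,k)\ \le\ \operatorname{td}(x,x')\ \le\ d'+d-r.$$
If $t\le k$, this gives $r\le k$. Hence $t>k$. The left side is then $e$, and (4) yields $\operatorname{td}(x,x')=e$.

**2. Passing to Laurent polynomials.** The entries of $x,x'$ generate a subgroup of $F^\times/C^\times$. It is isomorphic to the subgroup of $F/C$ generated by the entries of $\theta,\theta'$, so it is free abelian of rank $e$. Choose monomials $\xi_1,\dots,\xi_e$ in $x,x'$ representing a basis. They generate $C(x,x')$, so by Step 1 they are algebraically independent over $C$.

Every $x_y$ and $x'_y$ is now a single term of the Laurent ring $C[\xi^{\pm1}]$. The exponents of $x_1,\dots,x_K$ are affinely independent, because $\operatorname{ld}_{\mathbb Q}(\theta)=d$.

**3. Matching the normalizers.** Let $u$ be a column of $U$. It is not a multiple of $\mathbf 1$. Put $P=\sum_yx_y$ and $Q=\sum_yu_yx_y\neq0$, and define $P',Q'$ from $x'$ in the same way. By (6),
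$$QP'=Q'P.$$
By Lemma A.2, $P$ is irreducible. Newton polytopes add under multiplication, and that of $Q$ lies inside that of $P$. If $P$ divided $Q$, the quotient would therefore be constant, making $u$ a multiple of $\mathbf 1$. By unique factorization, $P$ must divide $P'$.

Since $P'\ne0$, its Newton polytope has dimension at least $d$. But $P'$ has at most $d+1$ terms. It therefore has exactly $d+1$, with affinely independent exponents, and it is irreducible too. Thus $P'=GP$ for a single term $G$. Comparing terms shows that $x'$ is a permutation of $Gx$. ∎

**From free to generic.** Fix $K$ and $k$. Allow at most $2k$ derivations, and in Lemma A.6 let $V$ be the first $k$ columns of a $d\times2k$ matrix. The two lemmas then have finitely many instances, indexed by $I,J,r,\delta$ and the number of derivations.

Introduce a constant symbol for each matrix and vector entry. Each instance derives a first-order sentence from first-order hypotheses, with ranks expressed by minors. Freeness is the infinite list of hypotheses $\phi(V)\ne0$, one for each nonzero integer polynomial $\phi$. By the compactness theorem, finitely many of these suffice. Let $\Phi=\Phi_{K,k}$ be the product of all the polynomials used. Both lemmas then hold with freeness replaced by $\Phi(V)\ne0$.

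We multiply $\Phi$ by finitely many more nonzero factors, so that for a centered $K\times2k$ matrix $W$, the condition $\Phi(\bar W)\ne0$ also implies the following.

- **(F1)** For $j\le2k$, any $j+1$ rows of $W$, restricted to any $j$ columns, are affinely independent.
- **(F2)** If $\pi$ averages over the blocks of a partition of the labels into at least $k+2$ blocks, then any $k+1$ columns of $\pi W$ are independent.

For (F1) we use determinants. For (F2) we use sums of squared minors, which are nonzero polynomials because $\pi$ has rank at least $k+1$ on $\mathbf 1^\perp$.

**Definition A.7.** A teacher $W$ is *generic* if $\Phi(\bar W_H)\ne0$ for every ordered tuple $H$ of $2k$ distinct columns. It suffices that each $\bar W_H$ have algebraically independent entries.

If $\operatorname{spark}(A^*)>2k$, then $U^*\mapsto U^*A^*_H$ maps centered matrices onto all centered $K\times2k$ matrices. So $\prod_H\Phi(\bar W_H)$ is a nonzero polynomial in $U^*$, as claimed in (A1).

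We now return to real matrices. Replacing $U$ by a basis of its column space does not change the equations below.

**Proposition A.8.** *Let $W$ be generic, let $U$ be any centered matrix of rank $r$, and let $|I|,|J|\le k$. Then*
$$X_{I,J}=\{(z,z')\in\mathbb R^I\times\mathbb R^J:\ z\ne z',\ T(Wz)=T(Wz')\}$$
*is a finite union of cells of dimension at most $\max(0,\,|I|+|J|-r)$.*

*Proof.* The set is definable. Parametrize a cell of dimension $\delta\ge1$ by an open cube. Let $F$ be the fraction field of the real analytic functions on that cube, with the partial derivatives. Then $C=\mathbb R$ and $\operatorname{rk}(z,z')=\delta$.

The lifts $x=\exp(\bar Wz)$ and $x'=\exp(\bar Wz')$ satisfy (6). If $|I\cup J|+1$ of their ratios coincided, that many entries of $W(z'-z)$ would be equal. By (F1) this would force $z=z'$. So Lemma A.5 applies to any $2k$ columns containing $I\cup J$. ∎

Let $\mathcal G$ be the group of label permutations $\Pi$ with $\Pi U=U$.

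**Proposition A.9.** *Let $W$ be generic. Let $U$ and $D\in\mathbb R^{K\times n}$ be centered, with $\operatorname{rank}U\ge k+1$, and let $|I|=k$. For almost every $z\in\mathbb R^I$, each $s\in\Sigma_k$ with $T(Ds)=T(Wz)$ satisfies $Ds\in\mathcal GWz$.*

*Proof.* Otherwise, for some $J$ of size $k$, the definable set of violating pairs $(z,s)\in\mathbb R^I\times\mathbb R^J$ projects onto a set of positive measure. Take an analytic section $s(z)$ over an open cube. Apply Lemma A.6 in the corresponding field of functions. It gives a permutation $\Pi$ with $\sigma(Ds(z))=\Pi\sigma(Wz)$ on the cube. Centering then gives $Ds(z)=\Pi Wz$.

It follows that $(U^\top\Pi-U^\top)\sigma(Wz)=0$ on the cube. The rows of $W_I$ are distinct by (F1), so the functions $e^{w_y\cdot z}$ are linearly independent there. Hence $\Pi\in\mathcal G$, a contradiction. ∎

### A.4 Sparse Recovery

**Proof of Theorem 1.** By Lemma A.1, $s=z$ solves (2), and $r=\operatorname{rank}U\ge\min(m,2k)$. Any other solution gives a point $(z,s)$ of some $X_{I,J}$.

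**1. Finitely many exceptions.** If $m\ge2k$, every $X_{I,J}$ is finite by Proposition A.8. These sets belong to a definable family with parameters $W$ and $U$, where we may take $U$ to have $d$ columns. Their sizes are therefore bounded in terms of $K,n,k$.

**2. Almost sure recovery.** If $m\ge k+1$ and $I\ne\emptyset$, the cells of $X_{I,J}$ have dimension less than $|I|$. Their projections to $\mathbb R^I$ are Lebesgue null. Now apply (A2). ∎

**Proof of the corollary.** Suppose a sequence $(U_j,h_j)$, with losses tending to the minimum, violates the claim. Choose subspaces $S_j\subseteq\mathbf 1^\perp$ of dimension $\min(m,d)$ containing the columns of $U_j$. Pass to a subsequence with $S_j\to S$. Put $q_j=\sigma(U_jh_j(Z))$ and $q_S=\sigma(\theta_S(\sigma(WZ)))$. By (5),
$$\mathcal L(h_j,U_j)=\mathcal L(S_j)+\mathbb E\,\mathrm{KL}(q_{S_j}\,\|\,q_j).$$
So $S$ is optimal and the last term tends to zero. Since $q_{S_j}\to q_S$ pointwise, Pinsker's inequality gives $q_j\to q_S$ in probability.

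By Theorem 1(b), $Z$ is almost surely a definable, hence Borel, function of $q_S$. The theorems of Lusin and Tietze give a continuous $\psi_0$ on the simplex with $\Pr(\psi_0(q_S)\ne Z)<\varepsilon/2$. For large $j$, the decoder $v\mapsto\psi_0(\sigma(U_jv))$ then satisfies the claim, a contradiction. ∎

### A.5 Permutation Identifiability

**Proof of Theorem 2.** By Theorem 1(b), $Z$ is almost surely a function of $h(Z)$. So $(D,s)=(W,Z)$ solves (3). Now let $(D,s)$ be any solution.

**1. Reduction to a linear problem.** Let $\pi$ be the average of the matrices in $\mathcal G$. It averages over classes of labels with equal rows in $U$. Since $\operatorname{rank}[\mathbf 1,U]\ge k+2$, there are at least $k+2$ classes. By (F2), any $k+1$ columns of $B=\pi W$ are independent.

Let $\mathcal E$ be the event that $Z$ has exactly $k$ nonzero entries. By Proposition A.9 and (A2), almost surely on $\mathcal E$,
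$$Ds\in\mathcal GWZ,\qquad\text{and hence}\qquad\pi Ds=BZ.\tag{10}$$

**2. Identifying the code on $\mathcal E$.** Fix $I$ of size $k$. By (A3) and (10), a subset of $\operatorname{span}B_I$ of positive measure is covered by finitely many spans of $k$ columns of $\pi D$. One of these spans must contain $\operatorname{span}B_I$. Lemma A.3 gives a scaled permutation $M$ with $\pi DM=B$.

Thus $BM^{-1}s=BZ$ on $\mathcal E$. For almost every $z\in\mathbb R^I$, the vector $Bz$ lies in no span of a different set of $k$ columns of $B$. Since $B_I$ is injective, $s=MZ$ almost surely on $\mathcal E$.

**3. Identifying the dictionary.** By (10), some $\Pi_I\in\mathcal G$ satisfies $DMz=\Pi_IWz$ on a subset of $\mathbb R^I$ of positive measure. Hence $(DM)_I=\Pi_IW_I$. This proves the claim about columns.

**4. Fewer active latents.** If $k=1$, then $\mathcal E$ has probability one. Let $k\ge2$. Each column of $W$ has distinct entries by (F1), so $\Pi_I=\Pi_{I'}$ whenever $I$ and $I'$ meet. All the $\Pi_I$ therefore equal a single $\Pi\in\mathcal G$. Equation (3) becomes $T(WM^{-1}s)=\tau(Z)$, and Theorem 1(b) gives $s=MZ$ almost surely. ∎

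### A.6 Non-identifiability

**Proof of Theorem 3.**

**1. Part (a).** Put $\varphi(z)=T(Wz)$. By Lemma A.1, $\operatorname{rank}U=m$, and it suffices to treat $\varphi$. Suppose $\varphi$ is injective on a set $\Omega$ of probability one. This set contains almost every point of the positive orthant of each $\mathbb R^I$ with $|I|=k$.

Suppose some such restriction $\varphi|_{\mathbb R^I}$ has rank less than $k$ everywhere. The constant rank theorem and Fubini's theorem then give a fiber with two points in $\Omega$. So $m=k$, and none of these restrictions has identically vanishing Jacobian determinant.

Let $I_0=\{1,\dots,k-1\}$. The restriction of $\varphi$ to $\mathbb R^{I_0}$ is an immersion at some point $\zeta_0$ of the positive orthant. This is trivial for $k=1$. For $k\ge2$, failure would give $\dim X_{I_0,I_0}\ge k$ by the constant rank theorem, contradicting Proposition A.8.

Choose analytic coordinates near $\varphi(\zeta_0)$ in which $\varphi(\zeta)=(\zeta,0)$ for $\zeta\in\mathbb R^{I_0}$ near $\zeta_0$. For $i\in\{k,k+1,k+2\}$, a local change of variables that preserves $t$ turns $(\zeta,t)\mapsto\varphi(\zeta+te_i)$ into
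$$(a,t)\mapsto\big(a,\ t^{N_i}c_i(a,t)\big),\qquad N_i\ge1,\quad c_i\text{ analytic},\quad c_i(\cdot,0)\not\equiv0.$$
Choose $a_0$ at which all three values $c_i(a_0,0)$ are nonzero. Two of them have the same sign. For $a$ near $a_0$ and small $t>0$, the corresponding two maps are diffeomorphisms whose images share an open set. Almost every point of that set has two preimages in $\Omega$, a contradiction.

**2. Part (b).** The centered unit vectors in $\mathbb R^{2k+1}\subseteq\mathbb R^n$ form a sphere of dimension $2k-1$. For such a vector $v$, subtract its median from its $2k+1$ entries. Let $v^+$ and $v^-$ be the positive and negative parts of the result. They are distinct, non-negative, $k$-sparse and continuous in $v$, and $(-v)^\pm=v^\mp$.

For every $t>0$, the map $v\mapsto h(tv^+)-h(tv^-)$ is continuous and odd. Since $m\le2k-1$, it has a zero by the Borsuk–Ulam theorem. Different values of $t$ give different pairs, because centering $tv^+-tv^-$ returns $tv$.

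**3. A perturbation argument for (c) and (d).** Let $m<n'$, and take $v_1,\dots,v_m\in\Sigma_k$ with the $Wv_i$ independent. Let $\mu_v$ be the equal mixture of the uniform distributions on the segments $[v_i,2v_i]$. Let $\nu$ be a distribution on $\Sigma_k$ whose support is compact and spans $\mathbb R^n$.

Under $(1-\varepsilon)\mu_v+\varepsilon\nu$, the loss $\mathcal L(S)$ on $m$-dimensional subspaces is smooth in $(S,v,\varepsilon)$. At $\varepsilon=0$ its unique minimizer is $S_v=\operatorname{span}(Wv_i)$. On compact sets of centered logits, $\mathrm{KL}(\sigma(\theta)\|\sigma(\theta'))$ is at least a positive multiple of $\|\theta-\theta'\|^2$. So the excess loss is at least a positive multiple of $\operatorname{dist}(S,S_v)^2$, and the Hessian at $S_v$ is positive definite.

By compactness and the implicit function theorem, for nearby $(v,\varepsilon)$ there is a unique minimizer $S(v,\varepsilon)$, depending smoothly on both arguments. For $\varepsilon>0$, Lemma A.1 shows that it is the column space of every optimal readout.

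**4. Part (c).** Put $b=\sigma(Wz)-\sigma(Wz')$ and $c=W^\top b$. The spark condition gives $Wz\ne Wz'$, so $c\cdot(z-z')>0$ by strict convexity. Pick $j$ with $c_j\ne0$. The vectors $e_i-(c_i/c_j)e_j$ span $c^\perp$, whose image under $W$ has dimension $n'-1\ge m$. Choose $m$ of them, $v_1^0,\dots,v_m^0$, with independent images.

For $t\in\mathbb R^m$ near zero, put $v_i(t)=v_i^0+(t_i/c_j)e_j$. These vectors are $2$-sparse. Let $\nu$ be uniform on $\{z,z',e_1,\dots,e_n\}$, and define
$$\chi_i(t,\varepsilon)=b\cdot\operatorname{Proj}_{S(v(t),\varepsilon)}Wv_i(t).$$
Then $\chi(t,0)=t$. By the implicit function theorem, for small $\varepsilon>0$ there is a small $t$ with $\chi(t,\varepsilon)=0$. The projected vectors span $S(v(t),\varepsilon)$, so every optimal readout has $U^\top b=0$. Lemma A.1 gives $h(z)=h(z')$.

**5. Part (d).** Here $n'=n-1$, so $m\le n-2$. Take $v_i=e_i$. Let $\nu$ choose $k$ coordinates uniformly and give them independent uniform values in $[0,1]$. For small $\varepsilon>0$, the mixture satisfies (A2) and (A3).

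The transposition $\Pi$ of the last two coordinates preserves this distribution and commutes with $W$ and $\sigma$. By uniqueness, $\Pi$ maps $S=S(v,\varepsilon)$ to itself. If it moved some vector of $S$, then $S$ would contain $e_{n-1}-e_n$. That vector is orthogonal to $S_v$, so this is impossible for $S$ close to $S_v$.

Hence $\Pi U=U$, and Lemma A.1 gives $h(\Pi z)=h(z)$ on the support. Every set of probability one contains some pair $z\ne\Pi z$, so $h$ is injective on no such set. ∎
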